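# Learning a Dominant Strategy under Uncertain Test Distributions: A Four-Sevenths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Yu and Greiner (2014) model covariate shift as a game in which an adversary builds test distributions from $k$ non-negative basis functions with box-constrained coefficients. They show that reweighing is asymptotically unnecessary when one model is optimal against every move of the adversary. We determine how many examples it takes to approximate such a *dominant strategy*. We consider classes of at most $2^d$ models, losses in $[0,1]$ and weights bounded by $B$. The training means of the basis functions are known, and the box holds at least twice the mass needed for normalization. Then
$$O\!\left(\frac{B}{\epsilon^2}\left(d+k^{4/7}d^{3/7}\right)\right)$$
examples suffice to select a model with excess loss at most $\epsilon$ on all test distributions. We prove a matching lower bound, with no logarithmic gap, for $k\ge2$, $\epsilon\le1/64$ and $B\ge2\max(1,k/d)^{2/7}$. The best previous upper bound that we know is linear in $k$. The exponent $4/7$ comes from overlap between the basis functions: for disjoint supports it becomes $1/2$, up to a logarithmic factor and for large $B$.

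## 1. Introduction

A predictor is often built before anyone knows the population on which it will be used. A prognostic model, for instance, may be sent to hospitals with very different mixes of patients. The most favourable case is that a single model in our class is best for every plausible mix. Wen et al. (2014) call this model a dominant strategy. Their Theorem 4 says that if one exists, and the constant weighting lies in the relative interior of the adversary's set, then the minimizer of the unweighed expected loss is dominant too.

That theorem concerns infinite data. We ask how much of it survives with a finite sample. Suppose the class has at most $2^d$ models and density ratios are at most $B$. A learner who is told the test distribution reaches excess loss $\epsilon$ with $O(Bd/\epsilon^2)$ examples. A learner who estimates the loss under every mixture of $k$ basis functions uses $O(B(d+k)/\epsilon^2)$. Under dominance the right answer does not depend on the test distribution, so one might expect the first rate to be attainable without knowing it.

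Neither rate is the right one. This paper makes two contributions. First, we construct problems with an exactly dominant strategy on which, for large $B$, not knowing the test distribution multiplies the sample size by order $(k/d)^{4/7}$. Second, we give a learner that never pays more than this factor in the setting of Section 3. Its main ingredient is a cubic statistic, which detects the sign of the difference between two models when that difference is too small to locate.

For practical use, the results separate two questions. A dominant strategy guarantees that reweighing will not change the ideal model. Knowing the test weights can still reduce the number of labels needed to approximate that model by a polynomial factor.

## 2. Related Work

White (1981) and Shimodaira (2000) connect the effect of reweighing to misspecification. We use the game and the notion of dominance of Wen et al. (2014). Cortes et al. (2010) give finite-sample bounds for known weights. Ma et al. (2023) and Ge et al. (2023) show that suitable unweighed estimators are optimal for well-specified models. Dominance is much weaker than correct specification, and their results do not cover it.

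The closest upper bound is due to Agarwal & Zhang (2022), who minimize worst-case regret over a finite set of weights. Applied to the at most $k2^k$ vertices of our adversary, their result gives $O(B(d+k)/\epsilon^2)$ examples. Mo et al. (2024) study the same criterion for heterogeneous subgroups. Hanneke & Kpotufe (2022) prove limits on adaptation when several tasks share an optimal classifier, with error measured on one target task. We know of no earlier determination of the cost of finding a dominant strategy in the game of Wen et al.

Several of our tools are borrowed. Moment-matching lower bounds follow Lepski et al. (1999) and Cai & Low (2011). The square-root rate for disjoint groups reflects the transition in sparse detection (Baraud, 2002; Collier et al., 2017). Kerkyacharian & Picard (1996) estimate cubic functionals. Our block estimator of quadratic forms builds on median-of-means arguments (Joly & Lugosi, 2016; Lugosi & Mendelson, 2019).

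## 3. Finding a Dominant Strategy as a Learning Problem

The learner receives i.i.d. examples $(x,y)$ from a training distribution, and each model $\theta\in\Theta$ has a loss $l_\theta(x,y)\in[0,1]$. The adversary has basis functions $\phi_j(x)\ge0$ with training means $\mu_j=\mathbb E\phi_j>0$. We absorb the box bound of Wen et al. into the basis, so the strategy set is
$$\mathcal W=\Big\{w=\sum_j\alpha_j\phi_j\ :\ 0\le\alpha_j\le1,\ \ \sum_j\alpha_j\mu_j=1\Big\}.$$
The test loss under $w$ is $L_w(\theta)=\mathbb E[w(x)l_\theta(x,y)]$.

**Definition 1** (Regret). *The regret of a model is*
$$\operatorname{Reg}(\theta)=\max_{w\in\mathcal W}\Big[L_w(\theta)-\min_{\theta'\in\Theta}L_w(\theta')\Big].$$
*A dominant strategy is a model with regret zero.*

We call this a *$(k,d,B)$-problem* if:

1. there are at most $k$ basis functions, and $|\Theta|\le2^d$ for an integer $d\ge1$;
2. every $w\in\mathcal W$ satisfies $w\le B$ almost surely;
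3. $\sum_j\mu_j\ge2$.

For indicators of groups that partition the population, condition 3 says that the adversary may double the weight of a group. The learner knows $\Theta$, the loss, the basis, $B$ and the means $\mu_j$, which specify $\mathcal W$. It receives no test data and must return a member of $\Theta$.

**Definition 2** (Sample Complexity). *Let $n^\star(k,d,B,\epsilon)$ be the least sample size with which some learner attains regret at most $\epsilon$, with probability at least $3/4$, on every $(k,d,B)$-problem that has a dominant strategy.*

We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, and set
$$\Lambda=\max(1,k/d)^{2/7},\qquad\text{so that}\qquad d\Lambda^2=\max\big(d,\ k^{4/7}d^{3/7}\big).$$

## 4. Relating Dominance to Sample Size

This section states and discusses the results, which are proved in Appendix A. We begin with the lower bound.

**Theorem 3.** *If $k\ge2$, $B\ge2\Lambda$ and $0<\epsilon\le1/64$, then*
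$$n^\star(k,d,B,\epsilon)\gtrsim\frac{B}{\epsilon^2}\big(d+k^{4/7}d^{3/7}\big).$$
*This holds for binary classification with the 0–1 loss, even if the learner knows the training distribution of $x$ and the constant weighting lies in the relative interior of $\mathcal W$.*

The hard problems thus satisfy all the hypotheses of Theorem 4 of Wen et al. No finite-sample version of that theorem, for any rule that selects a model, can match the rate available with known test weights. The next result shows that the lower bound cannot be raised.

**Theorem 4.** *There are absolute constants $C,c>0$ such that, for all $k,d,B$ and $0<\epsilon\le1$, some learner uses at most*
$$C\,\frac{B}{\epsilon^2}\big(d+k^{4/7}d^{3/7}\big)$$
*examples and has the following guarantee. On every $(k,d,B)$-problem with $\min_\theta\operatorname{Reg}(\theta)\le c\epsilon/\Lambda$, it attains regret at most $\epsilon$ with probability at least $1-4^{-d}$.*

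Approximate dominance is enough here. Consequently the theorem also applies to an infinite class with a dominant strategy. One runs the learner on a $(c\epsilon/\Lambda)$-net of the losses in the supremum norm, with $2^d$ bounding the size of the net, and obtains regret at most $(1+c)\epsilon$.

Wen et al. propose two kinds of basis: overlapping kernels and indicators of disjoint groups. Allowing overlap changes the exponent. Let $n^\star_{\rm disj}$ be the sample complexity when the basis functions must have disjoint supports.

**Theorem 5.** *Let $r=\max(1,k/d)$. If $k\ge2$, $B\ge2\sqrt r$ and $0<\epsilon\le1/64$, then*
$$\frac{Bd}{\epsilon^2}\sqrt r\ \lesssim\ n^\star_{\rm disj}(k,d,B,\epsilon)\ \lesssim\ \frac{Bd}{\epsilon^2}\sqrt{r\log(er)}.$$

## 5. Illustrative Examples

### 5.1. The Unweighed Solution

Take two groups of masses $1/B$ and $1-1/B$, with $B$ times their indicators as the basis, and the two constant classifiers $\pm1$. Let $\mathbb E[y|x]$ be $2\epsilon$ or $-2\epsilon$ on the small group and zero on the large one. One classifier is dominant, and the other has regret $2\epsilon$.

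Unweighed empirical risk minimization uses only the labels, whose mean is $\pm2\epsilon/B$. It therefore needs order $B^2/\epsilon^2$ examples, while Theorem 4 needs $O(B/\epsilon^2)$.

### 5.2. Where the Exponent Comes From

This informal calculation, for two models, motivates the proofs. Take $k$ small cells. The dominant model wins by about $\epsilon$ on a hidden fraction $p$ of them, and loses by about $p\epsilon$ on the others. Its average advantage on the cells is zero. Every basis function covers one cell and also a shared *anchor* region, where the dominant model wins by about $p\epsilon$. This small gain is enough to make it dominant.

Write the sample size as $n=B\lambda/\epsilon^2$. The anchor reveals about $\lambda p^2$ units of information about which model is dominant. In the cells, the first moment of the advantage vanishes, and its second moment is unchanged when the models are swapped. The leading evidence comes from the third moment, and amounts to about $kp^2(\lambda/pk)^3$. Both quantities are of constant order when $p=k^{-2/7}$ and $\lambda=k^{4/7}$.

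## 6. Conclusions

For the box-constrained game of Section 3, with $B\ge2\Lambda$ and small $\epsilon$, we have determined the cost of approximating a dominant strategy up to absolute constants. Dominance reduces the dependence on the size of the adversary polynomially, but does not remove it. Our learner enumerates pairs of models, and we make no claim of computational efficiency. The optimal rates for smaller $B$, for unknown basis means, and for general convex sets of coefficients remain open.

## References

Agarwal, A. and Zhang, T. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Baraud, Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

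Collier, O., Comminges, L., and Tsybakov, A. B. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

Cortes, C., Mansour, Y., and Mohri, M. Learning bounds for importance weighting. *NIPS*, 2010.

Ge, J., Tang, S., Fan, J., Ma, C., and Jin, C. Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961, 2023.

Hanneke, S. and Kpotufe, S. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

Joly, E. and Lugosi, G. Robust estimation of U-statistics. *Stochastic Processes and their Applications*, 2016.

Kerkyacharian, G. and Picard, D. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 1996.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

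Lugosi, G. and Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

Ma, C., Pathak, R., and Wainwright, M. J. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.

Mo, W., Tang, W., Xue, S., Liu, Y., and Zhu, J. Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709, 2024.

Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

Wen, J., Yu, C.-N., and Greiner, R. Robust learning under uncertain test distributions: Relating covariate shift to model misspecification. *ICML*, 2014.

White, H. Consequences and detection of misspecified nonlinear regression models. *Journal of the American Statistical Association*, 1981.

## Appendix A

### Proof of Theorem 3

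We need one lemma, which bounds the information in a single cell. Its proof follows the main proof.

**Lemma 6.** *Let $0<\delta\le1/2$ and $\nu\delta^2\le1$. Let $z$ be a random variable with $|z|\le\delta$ and $|\mathbb Ez^i|\le p\delta^i$ for all $i\ge1$. Let $P_\pm$ be the law of a $\mathrm{Poisson}(\nu)$ number of $\pm1$ labels that, given $z$, are independent with mean $\pm z$. Then $Q=(P_++P_-)/2$ satisfies*
$$\mathrm{KL}(P_\pm\|Q)\lesssim\nu(\mathbb Ez)^2+p^2(\nu\delta^2)^3.$$

#### Proof of Main Theorem

**Reduction to identification.** Let $\Theta\subseteq\{\pm1\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, $|\Theta|\ge e^{d/8}$, and so $|\Theta|\ge2$. The input space consists of $d$ blocks and one spare point, which carries the remaining mass and has fair labels. Model $\theta$ predicts $\theta_b$ on block $b$ and $+1$ on the spare point. Put $\delta=32\epsilon\le1/2$.

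In each construction we draw $\theta^\dagger$ uniformly from $\Theta$, and then draw a problem. With probability at least $0.99$, the model $\theta^\dagger$ will be dominant and every other model will have regret greater than $\epsilon$.

Suppose a learner succeeds with $n$ examples. A Poisson sample of mean size $n'=100n$ contains at least $n$ examples with probability at least $0.98$. From it the learner identifies $\theta^\dagger$ with probability at least $2/3$. Fano's inequality, with $\mathrm{kl}$ the binary relative entropy, gives
$$I(\theta^\dagger;\text{data})\ge\mathrm{kl}(2/3,\,1/|\Theta|)\gtrsim\log|\Theta|\gtrsim d.\tag{1}$$

**The term $Bd/\epsilon^2$.** Let block $b$ be a single point of mass $1/(Bd)$ with label mean $\theta^\dagger_b\delta$. The two basis functions are $B$ times the indicators of the union of the blocks and of the spare point. The constant weighting has both coefficients equal to $1/B$, so it is in the relative interior.

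Here $\theta^\dagger$ is dominant, and every other model has regret at least $\delta/4$. A label with mean $a$ has relative entropy at most $a^2$ from a fair label. Hence $I\le n'\delta^2/B$, and (1) gives $n\gtrsim Bd/\epsilon^2$.

This proves the theorem when $\kappa=\lfloor(k-1)/d\rfloor$ is below any fixed constant. From now on we assume that $\kappa$ exceeds a sufficiently large constant.

**The construction.** Set $p=\kappa^{-2/7}\le1/4$ and $m=p\kappa d$. Each block has $\kappa$ cells, which are points of mass $1/(Bm)$, and one anchor point of mass $1/(Bd)$. Their total mass is $1/(Bp)+1/B<1$, because $B\ge2/p$. For each of the $\kappa d$ cells define
$$\phi_j=\frac B2\Big(\mathbf 1_{\text{cell }j}+\frac1m\mathbf 1_{\text{all anchors}}\Big),\qquad\text{so that }\mu_j=\frac1m.$$
Add the function $\phi_0=2(1-\gamma\sum_{j\ge1}\phi_j)$. The number $\gamma>0$ is small enough that $\phi_0\ge0$, and is restricted further below.

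Feasible coefficients satisfy $\sum_{j\ge1}\alpha_j\le m$, so every weight is at most $B/2+2\le B$. Also $\sum_j\mu_j\ge1/p\ge2$. The constant weighting has $\alpha_0=1/2$ and $\alpha_j=\gamma$ for $j\ge1$, so it is in the relative interior.

Draw independent variables $S_j\sim\mathrm{Bernoulli}(p)$. In block $b$, let
$$\mathbb E[y\mid\text{cell }j]=\theta^\dagger_b\,\delta(S_j-p),\qquad\mathbb E[y\mid\text{anchor}]=\theta^\dagger_b\,4p\delta.$$
Let $N_b$ be the sum of the $S_j$ in block $b$, and put $F=\sum_b|N_b-p\kappa|$. Since $\mathbb EF\le d\sqrt{p\kappa}$, Markov's inequality gives
$$\Pr(F>pm/2)\le2(p^3\kappa)^{-1/2}=2\kappa^{-1/14}\le0.01.$$

**Dominance.** Assume $F\le pm/2$. Let $\theta\ne\theta^\dagger$ differ from $\theta^\dagger$ on a set $E$ of blocks, so $|E|\ge d/4$. Put $Z=l_\theta-l_{\theta^\dagger}$, and let $e_j$ indicate that cell $j$ lies in a block of $E$. For $j\ge1$,
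$$\frac{\mathbb E[\phi_jZ]}{\mu_j}=\frac\delta2\Big(e_j(S_j-p)+\frac{4p|E|}d\Big)\ge\frac\delta2e_jS_j\ge0.\tag{2}$$
Moreover,
$$\mathbb EZ\ge\frac\delta B\Big(p-\frac Fm\Big)\ge\frac{\delta p}{2B}.$$
Since $\sum_{j\ge1}\mathbb E[\phi_jZ]\le1/p$, taking $\gamma\le\delta p^2/(2B)$ gives $\mathbb E[\phi_0Z]\ge0$. Thus $\theta^\dagger$ is dominant.

At least $m/4-F\ge m/8$ cells have $e_jS_j=1$. The adversary can place mass $\sum\alpha_j\mu_j\ge1/8$ on their basis functions. By (2), $\operatorname{Reg}(\theta)\ge\delta/16>\epsilon$.

**Information.** Write $n'\delta^2/B=a\,d\kappa^{4/7}$. We must show $a\gtrsim1$, so suppose $a\le1$. Each cell receives a Poisson number of examples with mean $\nu=n'/(Bm)$, and $\nu\delta^2=a\kappa^{-1/7}\le1$.

Given $\theta^\dagger$, the observations at different points are independent, also after averaging over the $S_j$. Compare their law with the product law that has $Q$ at each cell and fair labels elsewhere. Lemma 6 with $z=\delta(S_j-p)$ gives
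$$I(\theta^\dagger;\text{data})\lesssim\frac{n'p^2\delta^2}B+\kappa d\,p^2\big(a\kappa^{-1/7}\big)^3=(a+a^3)\,d.$$
By (1), $a\gtrsim1$. □

#### Proof of Lemma 6

Let $P_0$ be the law with fair labels, and let $t$ be the number of labels. The densities of $P_\pm$ relative to $P_0$ are $f_\pm=\mathbb E_z\prod_{i\le t}(1\pm zy_i)$. Put $\beta=(1-\delta^2)^{-1/2}\le1+\delta^2$. The arithmetic–geometric mean inequality gives $f_++f_-\ge2\beta^{-t}$. If $z'$ is an independent copy of $z$, then
$$\mathbb E_0[(f_+-f_-)^2\mid t]=2\,\mathbb E\big[(1+zz')^t-(1-zz')^t\big].$$
Bounding relative entropy by the $\chi^2$ divergence and averaging over $t$,
$$\mathrm{KL}(P_\pm\|Q)\le\mathbb E_0\frac{(f_+-f_-)^2}{2(f_++f_-)}\le e^{\nu(\beta-1)}\,\mathbb E\sinh(\beta\nu zz')=e^{\nu(\beta-1)}\sum_{i\text{ odd}}\frac{(\beta\nu)^i(\mathbb Ez^i)^2}{i!}.$$
The claim follows from $\nu\delta^2\le1$ and the moment bounds. □

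### Proof of Theorem 4

We use two lemmas, proved after the main argument. The first compares two models. The second supplies an estimator used in that comparison. We write $|\cdot|_2$ for the Euclidean norm.

**Lemma 7.** *Consider a $(k,d,B)$-problem. Let $n$ be a multiple of $64d$, and suppose that $s=\sqrt{Bd/n}\le1/\Lambda$. There is a test that takes $4n$ examples and a function $Z(x,y)\in[-1,1]$, and returns $+$, $-$ or $0$. Negating $Z$ negates its answer. If $\mathbb E[wZ]\ge-s$ for all $w\in\mathcal W$, then with probability $1-O(e^{-d})$ the test either returns $+$, or returns $0$ and $\max_{w\in\mathcal W}\mathbb E[wZ]\lesssim s\Lambda$.*

**Lemma 8.** *Let $A$ be a symmetric matrix and $n$ a multiple of $64d$. From $2n$ i.i.d. vectors with unknown mean $h$ and covariance $\Sigma$, one can compute $\hat q$ such that, with probability at least $1-e^{-d}$,*
$$|\hat q-h^TAh|\lesssim\sqrt{\frac dn}\,|\Sigma^{1/2}Ah|_2+\frac{\sqrt d}n\|\Sigma^{1/2}A\Sigma^{1/2}\|_F+\frac dn\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm op}.$$
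*The estimate changes sign with $A$, and is unchanged if all the vectors are negated.*

#### Proof of Main Theorem

Apply Lemma 7 with a large constant multiple $d'$ of $d$ in place of $d$, and let $\Lambda'\le\Lambda$ be the corresponding value of $\Lambda$. Let $n$ be the least multiple of $64d'$ for which $s=\sqrt{Bd'/n}\le c_0\epsilon/\Lambda'$, where $c_0$ is a small constant. Then $n\lesssim Bd\Lambda^2/\epsilon^2$ and $s\gtrsim\epsilon/\Lambda$. For small enough $c$, some model $\theta^\dagger$ therefore has regret at most $s$.

Say that $\theta'$ *beats* $\theta$ if the test returns $+$ on $l_\theta-l_{\theta'}$. The learner returns an unbeaten model, if there is one.

Each function $Z=l_\theta-l_{\theta^\dagger}$ satisfies the hypothesis of Lemma 7. With probability at least $1-2^dO(e^{-d'})\ge1-4^{-d}$, its conclusion holds for all $\theta$. None of these tests returns $-$, so $\theta^\dagger$ is unbeaten. If $\theta$ is any unbeaten model, its test against $\theta^\dagger$ returns $0$. Hence $\operatorname{Reg}(\theta)\le O(s\Lambda')+s\le\epsilon$. □

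#### Proof of Lemma 7

**Notation and concentration.** Regard $\mu$ as a measure on the indices, and write $\int_Tv=\sum_{j\in T}\mu_jv_j$. Define
$$\|v\|_1=\int|v|,\qquad\|v\|_*=\max(\|v\|_\infty,\|v\|_1),\qquad\phi_v=\sum_jv_j\phi_j.$$
If $\|v\|_*\le1$, the coordinates of $|v|$ can be increased until they form a feasible coefficient vector. Therefore, for every $v$,
$$|\phi_v|\le B\|v\|_*,\qquad\mathbb E\phi_v^2\le B\|v\|_*\|v\|_1.\tag{3}$$
If $v$ is supported on $T$, then $\phi_v^2\le\phi_{\mathbf 1_T}\phi_{v^2}$ by Cauchy–Schwarz. Thus
$$\mathbb E\phi_v^2\le B\int v^2\quad\text{whenever }\mu(\operatorname{supp}v)\le1.\tag{4}$$

Put $\psi_j=\phi_j/\mu_j$ and $h_j=\mathbb E[\psi_jZ]\in[-1,1]$, so that $\mathbb E[\phi_vZ]=\int vh$. Write $h_+$ and $h_-$ for the positive and negative parts of $h$. Split the data into four samples of size $n$. Let $\hat h=h+\xi$ and $\hat h'=h+\xi'$ be the empirical versions of $h$ on the first two.

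We use Talagrand's inequality in Bousquet's form (Boucheron et al., 2013, Chapter 12). For a bounded set $\mathcal V$ of vectors and $t\ge1$, with probability at least $1-e^{-dt}$,
$$\sup_{\mathcal V}\Big|\int v\xi\Big|\lesssim\mathbb E\sup_{\mathcal V}\Big|\int v\xi\Big|+s\sqrt t\,\sup_{\mathcal V}\sqrt{\mathbb E\phi_v^2/B}+s^2t\sup_{\mathcal V}\|v\|_*.\tag{5}$$
For a single vector the first term can be dropped. For $t=1$ the last two terms are $O(s\sup_{\mathcal V}\|v\|_*)$. Below we intersect a constant number of events, each of probability $1-O(e^{-d})$.

Divide the indices into light, medium and heavy ones:
$$\mathcal L=\Big\{\mu_j<\frac1{d\Lambda^{5/2}}\Big\},\qquad\mathcal M=\Big\{\frac1{d\Lambda^{5/2}}\le\mu_j\le\frac1{d\Lambda^{7/4}}\Big\},\qquad\mathcal H=\Big\{\mu_j>\frac1{d\Lambda^{7/4}}\Big\}.$$
Since $k\le d\Lambda^{7/2}$, we have $\mu(\mathcal L)\le\Lambda$ and $\mu(\mathcal M)\le\Lambda^{7/4}$. Any $d$ medium indices have total mass at most one. For $j\in\mathcal M$, (3) gives
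$$\mathbb E\xi_j^2\le\frac B{n\mu_j}\le s^2\Lambda^{5/2}.\tag{6}$$

**The test.** We define statistics $T_1,\dots,T_6$ with respective scales
$$s,\quad s\Lambda,\quad s\Lambda^{7/4},\quad s\Lambda,\quad s\Lambda,\quad s^3\Lambda^3.$$
The threshold of each statistic is a large constant times its scale, with the constants chosen in this order. The test returns the sign of the first statistic whose absolute value exceeds its threshold, and returns $0$ if there is none. Every statistic will be odd in $Z$.

We show that, if the test reaches $T_i$, then $T_i$ is at least a non-negative quantity minus a constant times its scale. With a large enough threshold, the test cannot return $-$ there. If it continues past $T_i$, that non-negative quantity is at most a constant times the scale.

**Step 1: the negative part of $h$.** Let $G=\sum_j\mu_j\ge2$ and $T_1=G^{-1}\int\hat h$. The vector with all coordinates $1/G$ is feasible. Hence $G^{-1}\int h\ge-s$, and by (5) it is within $O(s)$ of $T_1$. So $T_1\ge-O(s)$, and if the test continues then $G^{-1}\int h\lesssim s$.

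For $v\ge0$ with $\|v\|_*\le1$, the vector $v/2+(1-\|v\|_1/2)G^{-1}\mathbf 1$ is feasible. Applying the hypothesis to it and rescaling, we obtain a number $\tau=O(s)$ such that
$$\int vh\ge-\tau\|v\|_*\quad\text{for all }v\ge0.\tag{7}$$
In particular, $\int_Th_-\le\tau\max(1,\mu(T))$ for every set $T$. The set $\{h<-\tau\}$ must then have mass below one, so
$$\int_{\{h<-\tau\}}h_-\le\tau.\tag{8}$$

**Step 2: two sums.** Let $T_2=\int_{\mathcal L}\hat h$ and $T_3=\int_{\mathcal M}\hat h$. By (5) and (7),
$$T_2\ge\int_{\mathcal L}|h|-O(s\Lambda),\qquad T_3\ge\int_{\mathcal M}|h|-O(s\Lambda^{7/4}).$$
If the test continues, then
$$\int_{\mathcal L}|h|\lesssim s\Lambda,\qquad\int_{\mathcal M}|h|\lesssim s\Lambda^{7/4}.\tag{9}$$

**Step 3: heavy indices.** Let $\mathcal P$ be the polytope of vectors $v\ge0$ supported on $\mathcal H$ with $\|v\|_*\le1$. Define
$$T_4=\max_{v\in\mathcal P}\int v\hat h+\min_{v\in\mathcal P}\int v\hat h.$$
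A vertex of $\mathcal P$ has at most $d\Lambda^{7/4}$ coordinates equal to one, and at most one fractional coordinate. So the number of vertices is at most
$$(k+1)(e\Lambda^{7/4})^{d\Lambda^{7/4}}=e^{O(d\Lambda^2)}.$$
A union bound in (5) gives $\sup_{\mathcal P}|\int v\xi|\lesssim s\Lambda+s^2\Lambda^2\lesssim s\Lambda$. With (7), this yields $T_4\ge\max_{\mathcal P}\int vh-O(s\Lambda)$, and the maximum is non-negative. If the test continues, then
$$\max_{v\in\mathcal P}\int vh\lesssim s\Lambda.\tag{10}$$

**Step 4: large medium coordinates.** There are at most $(2e\Lambda^{7/2})^d=e^{O(d\Lambda^{1/6})}$ pairs of a set $T\subseteq\mathcal M$ with $|T|\le d$ and a sign pattern $\sigma$ on $T$. Apply (5), with $t$ a large multiple of $\Lambda^{1/6}$, to the vectors $\sigma\mathbf 1_T/\mu$, $\sigma\mathbf 1_T$ and $h\mathbf 1_T$. Use (3) for the first two and (4) for the third. Put $\zeta=s\Lambda^{4/3}$. Simultaneously for all such $T$,
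$$\sum_{j\in T}|\xi_j|\lesssim d(\zeta+\zeta^2),\qquad\int_T|\xi|\lesssim s\Lambda^{1/6},\qquad\Big|\int_Th\xi\Big|\lesssim s\Lambda^{1/12}\Big(\int_Th^2\Big)^{1/2}+s^2\Lambda^{1/6}.\tag{11}$$

Let $H$ be a large constant times $\zeta+\zeta^2$, so that in particular $H\ge4\tau$. Since $s\Lambda\le1$,
$$H\lesssim s\Lambda^{5/3},\qquad\min(H,1)\lesssim s\Lambda^{4/3}.$$
By (11), the set $N=\{j\in\mathcal M:|\xi_j|>H/4\}$ satisfies
$$|N|<d,\qquad\int_N|\xi|\lesssim s\Lambda^{1/6}.\tag{12}$$

Let $V=\{j\in\mathcal M:|\hat h_j|>H/2\}$ and $T_5=\int_V\hat h$. On $V\setminus N$ we have $|h_j|>\tau$ and $\hat h_j/h_j\in[2/3,2]$. On $V\cap N$ we use (12) and $\int_Nh_-\le\tau$. Together with (8), these facts give $T_5\ge\frac23\int_Vh_+-O(s\Lambda)$. If the test continues, then
$$\int_Vh_+\lesssim s\Lambda.\tag{13}$$

Let $R=\mathcal M\setminus V$. Write $h\mathbf 1_R=f+g$, where $f$ keeps the coordinates with $|h_j|\le H$ and $g$ keeps the others. On the support of $g$ we have $|\hat h_j|\le|h_j|/2$. That support therefore lies in $N$, and $-h_j\xi_j\ge h_j^2/2$ on it. The last inequality of (11), together with (9), gives
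$$\int g^2\lesssim s^2\Lambda^{1/6},\qquad\|f\|_\infty\lesssim s\Lambda^{4/3},\qquad\|f\|_1\lesssim s\Lambda^{7/4}.\tag{14}$$
From now on we condition on the first sample, which fixes $f$ and $g$.

**Step 5: one factor of the cube.** Let $u_j$ be $\hat h'_j$ clipped to $[-2H,2H]$ for $j\in R$, and let $u_j=0$ otherwise. We claim that
$$\Big|\int uh^2-\int f^3\Big|\lesssim s^3\Lambda^3+s\int f^2,\tag{15}$$
$$|u|_2\lesssim\sqrt d\,s\Lambda^3,\qquad\|u\|_*\lesssim s\Lambda^3,\tag{16}$$
$$\sqrt{\mathbb E\phi_{uh}^2/B}\lesssim s^2\Lambda^3+\int f^2.\tag{17}$$

*Proof of (15).* We have
$$\int uh^2-\int f^3=\int ug^2+\int\xi'f^2+\int(u-\hat h')f^2.$$
The first term is $O(s^3\Lambda^{11/6})$ by (14). The second is $O(s\|f^2\|_*)=O(s^3\Lambda^{8/3}+s\int f^2)$ by (5). Where $f_j\ne0$, clipping occurs only if $|\xi'_j|>H$, and it changes the value by at most $|\xi'_j|$. So (12), applied to $\xi'$, bounds the third term by $O(s^3\Lambda^{17/6})$.

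*Proof of (16).* Consider the vectors $a$ supported on $\mathcal M$ with $|a|_2\le d^{-1/2}$ and $\|a\|_\infty\le1/d$. They satisfy $\|a/\mu\|_*\le\Lambda^{5/2}$. By (6),
$$\mathbb E\sup_a|a^T\xi'|\le\sqrt{k/d}\;s\Lambda^{5/4}\le s\Lambda^3.$$
Hence (5) gives $\sup_a|a^T\xi'|\le\rho$ for some $\rho$ with $2H\le\rho\lesssim s\Lambda^3$.

Let $\bar\xi$ be $\xi'\mathbf 1_{\mathcal M}$ clipped to $[-\rho,\rho]$. If $|\bar\xi|_2>\sqrt d\rho$, then $a=\bar\xi/(\sqrt d\,|\bar\xi|_2)$ is admissible and $a^T\xi'>\rho$, a contradiction. So $|\bar\xi|_2\le\sqrt d\rho$.

Outside the support of $g$, which has fewer than $d$ elements, $|u_j|\le|f_j|+|\bar\xi_j|$. Also
$$|f|_2^2\le d\Lambda^{5/2}\|f\|_\infty\|f\|_1\lesssim ds^2\Lambda^{67/12}.$$
Since $\|u\|_\infty\le2H$, the first bound in (16) follows. The second follows from $\|u\|_1\le\sqrt k\,|u|_2/(d\Lambda^{7/4})\le|u|_2/\sqrt d$.

*Proof of (17).* By (4) and (14), $\mathbb E\phi_{ug}^2\le4BH^2\int g^2\lesssim Bs^4\Lambda^{7/2}$. By (3), it remains to bound $\|uf\|_*$. We have $\|uf\|_\infty\lesssim s^2\Lambda^3$ and
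$$\|uf\|_1\le\int f^2+\int|f||\xi'|.$$
The last integral is the supremum of $\int v\xi'$ over $|v|\le|f|$. By (6) its mean is at most $s\Lambda^{5/4}\|f\|_1\lesssim s^2\Lambda^3$. By (5), the integral itself is $O(s^2\Lambda^3+s\|f\|_*)=O(s^2\Lambda^3)$.

**Step 6: the other two factors.** Condition also on the second sample. Let $T_6$ be the estimate of Lemma 8 on the last $2n$ examples, with vectors $(\psi_j(x)Z(x,y))_{j\in\mathcal M}$ and $A=\operatorname{diag}(\mu_ju_j)$. Its target is $\int uh^2$.

The covariance satisfies $0\preceq\Sigma\preceq K$, where $K_{ij}=\mathbb E\psi_i\psi_j\ge0$. Therefore
$$|\Sigma^{1/2}Ah|_2^2\le\mathbb E\phi_{uh}^2.$$
Both matrix norms in Lemma 8 can only increase when the diagonal matrix $A$ is replaced by $|A|$. They are thus at most the corresponding norms of $\tilde K=|A|^{1/2}K|A|^{1/2}$.

The operator norm of $\tilde K$ is the spectral radius of $K|A|$, which is at most its largest row sum. By (3),
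$$\|\tilde K\|_{\rm op}\le\max_i\mathbb E[\psi_i\phi_{|u|}]\le B\|u\|_*.$$

For the Frobenius norm, fix $i$ and let $T=\{j\in\mathcal M:K_{ij}>B\}$. By (3), $\sum_{j\in T}\mu_jK_{ij}\le B\max(1,\mu(T))$. This forces $\mu(T)<1$, so the sum is at most $B$. Since $K_{ij}\le B/\mu_i$, we get
$$\sum_{j\in\mathcal M}\mu_jK_{ij}^2\le\frac{B^2}{\mu_i}+B^2\Lambda^{7/4}\le\frac{2B^2}{\mu_i}.$$
Using $|u_iu_j|\le(u_i^2+u_j^2)/2$, it follows that $\|\tilde K\|_F^2\le2B^2|u|_2^2$.

Lemma 8 and (15)–(17) now give
$$\Big|T_6-\int f^3\Big|\lesssim s^3\Lambda^3+s\int f^2.$$
For any constant $C$ we have $Csf_j^2\le\frac12|f_j|^3+O(s^3)$. By (8) and (14),
$$\int f_-^3\le\tau\|f\|_\infty^2+\tau^3\mu(\mathcal M)\lesssim s^3\Lambda^3.$$
Consequently $T_6\ge\frac12\int f_+^3-O(s^3\Lambda^3)$.

**Conclusion.** On the events above, the test never returns $-$. If it returns $0$, then $\int f_+^3\lesssim s^3\Lambda^3$. For any feasible $\alpha$, the numbers $\alpha_j\mu_j$ form a probability vector, so Jensen's inequality gives
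$$\int\alpha h\le\int_{\mathcal L}|h|+\max_{v\in\mathcal P}\int vh+\int_Vh_++\Big(\int g^2\Big)^{1/2}+\Big(\int f_+^3\Big)^{1/3}.$$
By (9), (10), (13) and (14), this is $O(s\Lambda)$. □

#### Proof of Lemma 8

Split each half of the data into $D=64d$ equal blocks, with means $h+Y_b$ and $h+Y'_c$. For sets $I,I'$ of blocks from the two halves, let $q(I,I')$ be the average of $(h+Y_b)^TA(h+Y'_c)$ over $I\times I'$. Call the pair *large* if $|I|,|I'|\ge D/2$. Define
$$\tilde q(A)=\max_{|J|,|J'|\ge3D/4}\ \ \min_{\substack{I\subseteq J,\ I'\subseteq J'\\(I,I')\text{ large}}}q(I,I'),\qquad\hat q=\frac{\tilde q(A)-\tilde q(-A)}2.$$
This estimate has the stated symmetries.

Let $\Gamma=(D/n)\Sigma$ and $M=\Gamma^{1/2}A\Gamma^{1/2}$. Every large pair satisfies
$$|q(I,I')-h^TAh|\le\frac2D\sum_b|Y_b^TAh|+\frac2D\sum_c|h^TAY'_c|+\frac{4U}{D^2},\tag{18}$$
where
$$U=\sup_{t\in[-1,1]^D}\sum_b\Big|Y_b^TA\sum_ct_cY'_c\Big|.$$

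Let $\sigma_b$ be independent uniform signs. The symmetrization and contraction inequalities (Boucheron et al., 2013, Chapter 11) give, for any bounded set $\mathcal V$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_b|Y_b^Tv|\le D\sup_{v\in\mathcal V}|\Gamma^{1/2}v|_2+2\,\mathbb E\sup_{v\in\mathcal V}\sum_b\sigma_bY_b^Tv.\tag{19}$$
Apply this conditionally on the $Y'_c$, and bound the last term by second moments:
$$\mathbb EU\le D\,\mathbb E\sup_t\Big|\Gamma^{1/2}A\sum_ct_cY'_c\Big|_2+2D^{3/2}\|M\|_F.$$
The remaining supremum equals $\sup_{|a|_2\le1}\sum_c|a^T\Gamma^{1/2}AY'_c|$. By (19) again, its mean is at most $D\|M\|_{\rm op}+2\sqrt D\|M\|_F$. So the right side of (18) has mean at most
$$\Delta=4|\Gamma^{1/2}Ah|_2+4\|M\|_{\rm op}+16D^{-1/2}\|M\|_F,$$
which has the order claimed in the lemma. By Markov's inequality, with probability at least $1/2$ every large pair has error at most $2\Delta$.

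Let $\Xi$ be the least number of blocks that must be deleted so that every remaining large pair has error at most $2\Delta$. Changing one of the $2D$ independent blocks changes $\Xi$ by at most one. The bounded differences inequality bounds each of $\Pr(\Xi-\mathbb E\Xi\ge t)$ and $\Pr(\mathbb E\Xi-\Xi\ge t)$ by $e^{-t^2/D}$. Since $\Pr(\Xi=0)\ge1/2$, we have $\mathbb E\Xi\le\sqrt D$. Thus, with probability at least $1-e^{-d}$,
$$\Xi\le\sqrt D+\sqrt{dD}\le D/4.$$

On this event, let $J_0,J_0'$ be the surviving blocks. Choosing them in the maximum shows that $\tilde q(A)\ge h^TAh-2\Delta$. For any other admissible $J,J'$, the pair $(J\cap J_0,J'\cap J_0')$ is large, so $\tilde q(A)\le h^TAh+2\Delta$. The same blocks work for $-A$. Hence $|\hat q-h^TAh|\le2\Delta$. □

### Proof of Theorem 5

**Lower bound.** The construction for $Bd/\epsilon^2$ in the proof of Theorem 3 has disjoint supports, so we may again assume that $\kappa$ is large. Use the main construction with $p=\kappa^{-1/2}$ and no anchors. The cells have total mass $1/(Bp)\le1/2$. The basis consists of $B$ times the indicators of the cells and of the spare point. Give cell $j$ of block $b$ the label mean $\theta_b^\dagger\delta S_j$, so that $\theta^\dagger$ is dominant.

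With probability at least $1-8/\sqrt{p\kappa}\ge0.99$ we have $F\le m/8$. Then every other model has regret at least $\delta/8>\epsilon$.

Write $n'\delta^2/B=ad\sqrt\kappa$, and suppose $a\le1$. Then $\nu\delta^2=a$. Lemma 6 with $z=\delta S_j$ gives $I\lesssim\kappa dp^2a=ad$. By (1), $a\gtrsim1$.

**Upper bound.** We repeat the proof of Theorem 4 with $\Lambda=(r\log(er))^{1/4}$, under the exact hypothesis that $\mathbb E[wZ]\ge0$ for all $w\in\mathcal W$. Call $j$ light if $\mu_j\le\Lambda^2/(rd)$, and heavy otherwise. The test uses only $T_1$, $T_2$ and $T_4$.

Step 1 is unchanged. Exact dominance forces $\mu\{h<0\}<1$, so (7) gives $\int h_-\le\tau$.

Each light index has $\mu_j\le1$, and hence $\phi_j\le B$. By disjointness $\phi_{\mathbf 1_{\mathcal L}}\le B$, so $\mathbb E\phi_{\mathbf 1_{\mathcal L}}^2\le B\mu(\mathcal L)\le B\Lambda^2$. Now (5) and $s\Lambda\le1$ give $T_2\ge\int_{\mathcal L}|h|-O(s\Lambda)$.

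The polytope of Step 3 has at most $(k+1)(e\Lambda^2)^{rd/\Lambda^2}=e^{O(d\Lambda^2)}$ vertices, so that step is also unchanged. Every index is light or heavy, and the conclusion of Lemma 7 follows. The same selection rule then succeeds with $O(Bd\Lambda^2/\epsilon^2)$ examples. □
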